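\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\def\rea{\mathbb{R}}
\def\calr{\mathcal{R}}
\def\et{\epsilon_t}
\def\ki{k_{\tt I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf A short proof of almost global convergence for a visual SLAM observer under interval excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the visual SLAM observer of Yi, Jin, Wang, Shi and Manchester converges almost globally without persistent excitation. The setting is theirs: noise-free bearings, bounded measured velocities, a known initial pose, and interval excitation of every landmark, completed by a known time for at least three non-collinear ones. The auxiliary filters start from zero, and a few misprints are corrected. The proof rests on the fact that the attitude equation, with its transient landmark errors included, is exactly linear in a non-normalized quaternion. One integral inequality then takes the place of the usual analysis of undesired equilibria and their robustness. It also shows that convergence is exponential, and that the exceptional initial attitudes are precisely those a half-turn away from a single rotation.
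\end{abstract}

\section{\rm\textsc{Introduction}}

In visual simultaneous localization and mapping (SLAM), a robot reconstructs its pose and the positions of surrounding landmarks from camera bearings and measured velocities. Observers with non-local guarantees, such as \cite{LOU,VAN}, usually ask for persistent excitation (PE), which fails once the robot stops. Yi {\em et al.} \cite{YI} replaced PE by excitation on a single time interval. Their design combines a parameter estimation-based observer (PEBO) \cite{ORT} with dynamic regressor extension and mixing \cite{ARA}, and feeds the resulting landmark estimates to an attitude filter of the complementary type \cite{MAH}. Their main result, \cite[Proposition 2]{YI}, states that this cascade converges almost globally. The conference paper defers the proof, which appears in the journal version \cite[Theorem 2]{YIJ}.\footnote{We could consult only the last part of that proof, on the position and the map. The comparison made here is with the general techniques cited in the next paragraph.}

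The delicate part is the attitude. The filter has undesired equilibria, and one must exclude that the decaying landmark errors steer a set of positive measure towards them. The established route applies LaSalle's principle to the unperturbed filter, lists its equilibria, linearizes at each of them, and invokes almost global input-to-state stability \cite{ANG,ANGPRA}. It is carried out in \cite{WAN}, for a weighting matrix with three distinct eigenvalues, and related arguments are used in recent work on visual-inertial odometry \cite{BOU}. Another route, for autonomous cascades with hyperbolic equilibria, uses chain recurrence and the stable manifold theorem \cite{WEL}. Under the hypotheses of \cite{YI}, however, the undesired equilibria need not even be isolated.

The closest precursor of our argument is due to Berkane and Tayebi \cite{BER}. They showed that, with exact measurements, the Rodrigues vector of the attitude error satisfies a linear time-invariant equation. With inexact reference vectors this equation acquires a quadratic term, and its solutions may escape in finite time. We keep the numerator and the denominator of the Rodrigues vector as separate variables, which restores linearity. The ingredients are classical. The resulting $4\times4$ matrix is, up to scaling and a shift, Davenport's matrix for Wahba's problem \cite{MAR}. The Rayleigh quotient gradient flow is known to be a normalized linear flow \cite{HEL}, and our treatment of the decaying terms is an elementary case of Levinson's asymptotic integration \cite{LEV}. What we add is their use on the perturbed observer. Under Assumptions \ref{ass:1}--\ref{ass:2} below, and with the auxiliary filters started from zero, we obtain:
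\begin{itemize}
\item[\bf C1] A proof of the main result of \cite{YI}, for all positive gains, that uses only quaternion algebra and linear differential equations;
\item[\bf C2] An exact description of the exceptional initial conditions, with exponential convergence from all others.
\end{itemize}

Section \ref{sec2} fixes the notation and the problem. Section \ref{sec3} recalls the observer and contains the whole proof. Section \ref{sec4} gives two examples concerning the hypotheses, and Section \ref{sec5} concludes.

\section{\rm\textsc{Problem Formulation and Preliminaries}}
\label{sec2}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\adj\{A\}$ for the adjugate of $A$, and $a_\times$ for the matrix of $b\mapsto a\times b$. For a unit vector $y$, let $\Pi_y:=I_3-yy^\top$. The symbol $\et$ stands for any signal bounded by $Ce^{-\lambda t}$ for some $C,\lambda>0$. This class is closed under sums and under multiplication by signals of at most linear growth. By variation of constants, for a constant matrix $A\succ0$,
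\begin{equation}
\label{voc}
\dot\zeta=-A\zeta+\et \quad\implies\quad \zeta=\et .
\end{equation}

A quaternion is written $p=s+u$, with scalar part $s\in\rea$ and vector part $u\in\rea^3$, and $\langle\cdot,\cdot\rangle$ is the inner product of $\rea^4$. Vectors multiply according to $ab=-a^\top b+a\times b$, and $|pp'|=|p||p'|$ for all quaternions. Each $p\neq0$ defines a rotation by $\calr(p)b:=pbp^{-1}$, and every element of $SO(3)$ arises in this way. We use the textbook formulas
\begin{equation}
\label{rot}
\begin{aligned}
|\calr(p)-I_3|&=\frac{2|u|}{|p|},\\
\tr\big(\calr(g)^\top\calr(p)\big)&=\frac{4\langle g,p\rangle^2}{|g|^2|p|^2}-1 .
\end{aligned}
\end{equation}
The rotations of trace $-1$ are the half-turns. They form a two-dimensional submanifold of $SO(3)$, hence a null set.

\begin{definition}\rm
A bounded matrix signal $\phi$ has \emph{interval excitation} (IE) on $[t_0,T]\subset[0,\infty)$ if $\int_{t_0}^{T}\phi\phi^\top d\tau\succ0$.
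\end{definition}

\subsection{Kinematic model and visual SLAM problem}

The attitude $R\in SO(3)$ and the position $x\in\rea^3$ of the robot in the inertial frame $\{\mathcal I\}$ obey
\begin{equation}
\label{kin}
\dot x=Rv,\qquad \dot R=R\Omega_\times ,
\end{equation}
where the measured velocities $v,\Omega$ are bounded. The initial pose $(R(0),x(0))=(R_\star,x_\star)$ is known, and serves to fix $\{\mathcal I\}$. The landmarks $z_1,\dots,z_n\in\rea^3$ are constant and never coincide with $x(t)$. The camera provides
\begin{equation}
\label{out}
y_i=R^\top\frac{z_i-x}{|z_i-x|},\qquad i=1,\dots,n .
\end{equation}
The position may be unbounded, but it grows at most linearly.

\smallskip
\noindent{\bf Problem 1.} Show that the estimates $\hat R,\hat x,\hat z_i$ produced by the observer of \cite{YI} satisfy
\begin{equation}
\label{goal}
|\hat R-R|+|\hat x-x|+\sum_{i=1}^n|\hat z_i-z_i|\to0
\end{equation}
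as $t\to\infty$, for almost all initial estimates.

\section{\rm\textsc{Main Results}}
\label{sec3}

\subsection{Two algebraic identities}

The observer contains a copy of the kinematics,
\begin{equation}
\label{ext}
\dot\xi=Qv,\qquad \dot Q=Q\Omega_\times ,
\end{equation}
started anywhere in $SO(3)\times\rea^3$ and viewed as a robot in a virtual frame $\{\mathcal V\}$. Set $\Pi_i:=\Pi_{Qy_i}$ and define the constants
$$
Q_c:=Q(0)R_\star^\top,\quad \xi_c:=\xi(0)-Q_cx_\star,\quad z_i^v:=\xi_c+Q_cz_i .
$$
The first lemma is the PEBO identity of \cite{YI}.

\begin{lemma}\rm
\label{lem:1}
For all $t\ge0$,
$$
Q=Q_cR,\qquad z_i^v-\xi=Q_c(z_i-x),\qquad \Pi_i\xi=\Pi_iz_i^v .
$$
\end{lemma}
\begin{proof}
The pair $(Q_cR,\,\xi_c+Q_cx)$ solves the linear equations \eqref{ext} with the same initial value as $(Q,\xi)$, so the two agree. This gives the first two identities. Then $z_i^v-\xi=|z_i-x|Qy_i$, which lies in the kernel of $\Pi_i$.
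\end{proof}

The second lemma makes the attitude equation linear. Its signals $a_j,b_j$ are arbitrary, and in particular need not be related by a rotation.

\begin{lemma}\rm
\label{lem:2}
Given finitely many gains $k_j>0$ and continuous signals $a_j,b_j:[0,\infty)\to\rea^3$, consider the linear equation in the quaternions
\begin{equation}
\label{lin}
\dot p=-L(t)p,\quad Lp:=\frac12\sum_jk_j\big(|a_j||b_j|\,p+a_jpb_j\big).
\end{equation}
If $p(0)\ne0$, then $p$ never vanishes, $|p|$ is non-increasing, and $E:=\calr(p)$ solves
\begin{equation}
\label{att}
\dot E=-w_\times E,\qquad w:=\sum_jk_j\,a_j\times(Eb_j).
\end{equation}
Moreover, when $a_j=b_j=r_j$ for all $j$,
\begin{equation}
\label{M}
L(s+u)=Mu,\qquad M:=\sum_jk_j\big(|r_j|^2I_3-r_jr_j^\top\big).
\end{equation}
\end{lemma}
\begin{proof}
A nonzero solution of a linear equation never vanishes. Since $|a_jpb_j|=|a_j||b_j||p|$, the Cauchy--Schwarz inequality gives $\langle p,Lp\rangle\ge0$, so $|p|$ is non-increasing.

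The quaternion $a_jpb_jp^{-1}=a_j(Eb_j)$ has vector part $a_j\times Eb_j$. Hence $\dot pp^{-1}$ equals $-w/2$ plus a real number. For every constant $c\in\rea^3$,
$$
\frac{d}{dt}(pcp^{-1})=(\dot pp^{-1})(Ec)-(Ec)(\dot pp^{-1})=-w\times Ec ,
$$
which is \eqref{att}.

Finally, a vector $r$ satisfies $rr=-|r|^2$. It commutes with scalars and with its own multiples, and anticommutes with vectors orthogonal to it. Thus $\frac12(|r|^2p+rpr)$ is zero for $p$ of the first two kinds and equals $|r|^2p$ for the third. This is \eqref{M}.
\end{proof}

\subsection{Landmark observer in $\{\mathcal V\}$}

For each landmark, with gains $\alpha_i,\gamma_i,\ki^i>0$, the mapping observer of \cite{YI} reads
\begin{equation}
\label{map}
\begin{aligned}
\dot q_i^e&=-\alpha_iq_i^e+\alpha_i\Pi_i\xi, & q_i^e(0)&=0,\\
\dot\Phi_i&=-\alpha_i\Phi_i+\alpha_i\Pi_i, & \Phi_i(0)&=0,\\
\dot\chi_i&=\Delta_i(Y_i-\Delta_i\chi_i), & \chi_i(0)&=\chi_{i,0},\\
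\dot\omega_i&=-\Delta_i^2\omega_i, & \omega_i(0)&=1,
\end{aligned}
\end{equation}
\begin{equation}
\label{map2}
\dot{\hat z}_i^v=\gamma_i\Delta_i^e\big[Y_i+\ki^i(\chi_i-\omega_i\chi_{i,0})-\Delta_i^e\hat z_i^v\big].
\end{equation}
Here $Y_i:=\adj\{\Phi_i\}q_i^e$, $\Delta_i:=\det\Phi_i$ and $\Delta_i^e:=\Delta_i+\ki^i(1-\omega_i)$. The vectors $\chi_{i,0}$ and $\hat z_i^v(0)$ are arbitrary. The next statement is \cite[Proposition 1]{YI}, and we include a condensed form of its proof.

\begin{proposition}\rm
\label{prop:1}
({\em Mapping}) Let $\tilde z_i^v:=\hat z_i^v-z_i^v$. Then:
\begin{itemize}
\item[1)] The states of \eqref{map}--\eqref{map2} are bounded.
\item[2)] Each entry of $\tilde z_i^v$ is non-increasing in absolute value.
\item[3)] If $\Pi_i$ has IE on an interval ending at $T_i$, there is $\lambda_i>0$, independent of $\chi_{i,0}$ and $\hat z_i^v(0)$, such that
$$
|\tilde z_i^v(t)|\le e^{-\lambda_i(t-t'-T_i)}|\tilde z_i^v(t')|,\qquad t\ge t'\ge0 .
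$$
\end{itemize}
\end{proposition}
\begin{proof}
We drop the index $i$. By Lemma \ref{lem:1}, the signal $\zeta:=q^e-\Phi z^v$ satisfies $\dot\zeta=-\alpha\zeta$ and $\zeta(0)=0$. So $q^e=\Phi z^v$ and $Y=\Delta z^v$. Next,
$$
h:=\chi-\omega\chi_0-(1-\omega)z^v
$$
satisfies $\dot h=-\Delta^2h$ and $h(0)=0$, so $h\equiv0$. Equation \eqref{map2} therefore reduces to
\begin{equation}
\label{err}
\dot{\tilde z}^v=-\gamma(\Delta^e)^2\tilde z^v ,
\end{equation}
which gives 2). Claim 1) follows as well, because $\omega=\exp(-\int_0^t\Delta^2d\tau)\in(0,1]$ and
$$
0\preceq\Phi(t)=\int_0^t\alpha e^{-\alpha(t-\tau)}\Pi(\tau)d\tau\preceq I_3 .
$$
Since $\Pi\Pi^\top=\Pi$, IE implies $\Phi(T)\succ0$. Then $\Delta(T)>0$, and $\omega(T)<1$ by continuity of $\Delta$. For $t\ge T$ we get $\Delta^e\ge\ki(1-\omega(T))>0$, and \eqref{err} gives 3).
\end{proof}

\subsection{Pose and landmark observer in $\{\mathcal I\}$}

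Let $r_j:=z_{j+1}-z_j$.

\begin{assumption}\rm
\label{ass:1}
The first $n_\ell\ge3$ landmarks are not collinear. Equivalently, two of $r_1,\dots,r_{n_\ell-1}$ have a nonzero cross product.
\end{assumption}

\begin{assumption}\rm
\label{ass:2}
Each $\Pi_i$ has IE on some interval ending at a time $T_i$, and a number $T_\star\ge\max_{j\le n_\ell}T_j$ is known.
\end{assumption}

For $j\le n_\ell$, start from $\bar y_j(0)=0$ and $\bar\phi_j(0)=0$, integrate
\begin{equation}
\label{bar}
\begin{aligned}
\dot{\bar y}_j&=\Pi_j\big(\xi-\xi(0)+Q(0)R_\star^\top x_\star\big),\\
\dot{\bar\phi}_j^\top&=\Pi_jQ(0)R_\star^\top
\end{aligned}
\end{equation}
over $[0,T_\star]$, and hold both constant afterwards. With gains $\rho_j,k_j,\sigma_j>0$, the pose observer is
\begin{equation}
\label{pose}
\begin{aligned}
\dot{\bar z}_j&=\rho_j\bar\phi_j(\bar y_j-\bar\phi_j^\top\bar z_j),\\
\dot{\hat Q}_c&=-\Big(\sum_{j=1}^{n_\ell-1}k_j\,\hat r_j^v\times(\hat Q_c\bar r_j)\Big)_{\!\times}\hat Q_c,\\
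\dot{\hat x}&=\hat Rv+\sum_{j=1}^{n_\ell}\sigma_j\big(\bar z_j-\hat x-\hat Q_c^\top(\hat z_j^v-\xi)\big),
\end{aligned}
\end{equation}
where $\hat r_j^v:=\hat z_{j+1}^v-\hat z_j^v$ and $\bar r_j:=\bar z_{j+1}-\bar z_j$. Its outputs are $\hat x$ and
\begin{equation}
\label{est}
\hat R=\hat Q_c^\top Q,\qquad \hat z_i=\hat Q_c^\top(\hat z_i^v-\xi)+\hat x .
\end{equation}
Remark R2 lists the corrections made to the printed formulas of \cite{YI}. Solutions are unique and exist for all $t\ge0$: the system is a cascade, $\hat Q_c$ evolves on the compact set $SO(3)$, and every other equation is affine in its own state. To express stability, we use the total error
$$
\begin{aligned}
\varepsilon:={}&|\hat Q_c-Q_c|+|\hat x-x|+\sum_{j\le n_\ell}|\bar z_j-z_j|\\
&+\sum_{i\le n}\big(|\tilde z_i^v|+|\hat z_i-z_i|\big).
\end{aligned}
$$

\begin{proposition}\rm
\label{prop:2}
({\em Localization}) Fix a trajectory of \eqref{kin}, a solution of \eqref{ext} and positive gains, and let Assumptions \ref{ass:1}--\ref{ass:2} hold. For every choice of $\chi_{i,0}$, $\hat z_i^v(0)$ and $\bar z_j(0)$, there is a rotation $Q_\sharp$ such that the observer \eqref{map}--\eqref{map2}, \eqref{bar}--\eqref{est} behaves as follows, for all $\hat Q_c(0)\in SO(3)$ and $\hat x(0)\in\rea^3$.
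\begin{itemize}
\item[1)] If $\tr(Q_\sharp^\top\hat Q_c(0))\neq-1$, then \eqref{goal} holds, and $\varepsilon(t)\to0$ exponentially.
\item[2)] If $\tr(Q_\sharp^\top\hat Q_c(0))=-1$, the angle of $\hat RR^\top$ tends to $\pi$.
\end{itemize}
In particular, \eqref{goal} holds almost globally. Moreover, the zero error is stable: there are $C,\lambda,\varepsilon_0>0$, independent of the initial estimates, such that $\varepsilon(t)\le Ce^{-\lambda t}\varepsilon(0)$ whenever $\varepsilon(0)\le\varepsilon_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: reference landmarks.} By Lemma \ref{lem:1},
$$
\dot{\bar y}_j=\Pi_j(\xi-\xi_c)=\Pi_jQ_cz_j=\dot{\bar\phi}_j^\top z_j
$$
on $[0,T_\star]$. Thus $\bar y_j\equiv\bar\phi_j^\top z_j$, and
$$
\frac{d}{dt}(\bar z_j-z_j)=-\rho_j\bar\phi_j\bar\phi_j^\top(\bar z_j-z_j).
$$
For $t\ge T_\star$, the matrix $\bar\phi_j^\top=(\int_0^{T_\star}\Pi_jd\tau)Q_c$ is constant, and it is invertible by Assumption \ref{ass:2}. So $|\bar z_j-z_j|$ is non-increasing, and decays at a fixed exponential rate after $T_\star$.

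\emph{Step 2: attitude.} The error $E:=Q_c^\top\hat Q_c$ satisfies \eqref{att} with
$$
a_j:=Q_c^\top\hat r_j^v=r_j+\et,\qquad b_j:=\bar r_j=r_j+\et ,
$$
by Proposition \ref{prop:1} and Step 1. These signals do not depend on $\hat Q_c(0)$ or $\hat x(0)$. Choose $p(0)$ with $\calr(p(0))=E(0)$, and let $p=s+u$ solve \eqref{lin}. Lemma \ref{lem:2} and uniqueness give $E=\calr(p)$.

Let $L_\infty$ be the operator in \eqref{M}. Its matrix $M$ is positive definite, since $u^\top Mu=\sum_jk_j|r_j\times u|^2$ and Assumption \ref{ass:1} holds. As $L$ is locally Lipschitz in $(a_j,b_j)$, we have $D:=L-L_\infty=\et$. The scalar and vector parts of $\dot p=-Mu-Dp$ yield
\begin{equation}
\label{split}
|\dot s|\le|D||p|,\qquad |\dot u+Mu|\le|D||p| .
\end{equation}
Recall that $|p|$ is non-increasing. Hence $u=\et$ by \eqref{voc}, and $s$ has a limit $s_\infty$ with
\begin{equation}
\label{key}
|s_\infty-s(t)|\le\eta(t)|p(t)|,\qquad \eta(t):=\int_t^\infty|D|\,d\tau\to0 .
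\end{equation}

These estimates hold for every solution of the linear equation \eqref{lin}. So $s_\infty$ is a linear function of $p(0)$, say $s_\infty=\langle g,p(0)\rangle$. To see that $g\ne0$, take $T$ with $\eta(T)<1$. The solution passing through $p(T)=1$ is defined on all of $[0,\infty)$, and \eqref{key} shows that it has $s_\infty\neq0$. Put $Q_\sharp:=Q_c\calr(g)$. By \eqref{rot},
$$
\tr\big(Q_\sharp^\top\hat Q_c(0)\big)=-1\quad\iff\quad s_\infty=0 .
$$

If $s_\infty=0$, then \eqref{key} gives $|s|/|p|\le\eta\to0$, so $\tr E\to-1$. Since $\hat RR^\top=E^\top$, this proves 2). If $s_\infty\ne0$, then $|p|\ge|s_\infty|$ at all times, and
\begin{equation}
\label{E}
|\hat R-R|=|\hat Q_c-Q_c|=|E-I_3|\le\frac{2|u|}{|s_\infty|}=\et .
\end{equation}

\emph{Step 3: position and map.} Let $s_\infty\neq0$ and $\tilde x:=\hat x-x$. By Lemma \ref{lem:1},
$$
\begin{aligned}
d_i&:=\hat Q_c^\top(\hat z_i^v-\xi)-(z_i-x)\\
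&\phantom{:}=\hat Q_c^\top\tilde z_i^v+(E^\top-I_3)(z_i-x).
\end{aligned}
$$
Since $x$ grows at most linearly, $d_i=\et$. From \eqref{pose},
$$
\dot{\tilde x}=-\Big(\sum_j\sigma_j\Big)\tilde x+(\hat R-R)v+\sum_j\sigma_j(\bar z_j-z_j-d_j).
$$
Thus $\tilde x=\et$ by \eqref{voc}, and $\hat z_i-z_i=d_i+\tilde x=\et$. This proves 1). For each choice of the other initial estimates, the exceptional $\hat Q_c(0)$ form a translate of the null set of half-turns, which is the almost global claim.

\emph{Step 4: stability.} Let $\varepsilon(0)\le1$, and let $C,\lambda>0$ denote constants that may vary but do not depend on the initial estimates. Proposition \ref{prop:1} and Step 1 bound $\tilde z_i^v$ and $\bar z_j-z_j$, and hence $D$, by $Ce^{-\lambda t}\varepsilon(0)$. Choose $|p(0)|=1$, so that $|u(0)|\le\varepsilon(0)/2$ and $|s(0)|\ge3/4$. For small $\varepsilon(0)$ we have $\eta(0)\le1/4$, and \eqref{key} gives $|s_\infty|\ge1/2$. Variation of constants in \eqref{split} gives $|u|\le Ce^{-\lambda t}\varepsilon(0)$. A bound of this form passes to $E-I_3$ through \eqref{E}, and then to $d_i$, $\tilde x$ and $\hat z_i-z_i$ through the equations of Step 3.
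\end{proof}

We close the section with two remarks.
\begin{itemize}
\item[\bf R1] Step 2 is where this proof departs from the usual ones. The undesired equilibria are never located, and the null set is simply the kernel of a nonzero linear functional. Step 3 follows the same pattern as the end of the proof in \cite{YIJ}. The exponential rate in \eqref{E} is what allows it to cover unbounded trajectories.
\item[\bf R2] Our statement differs from the printed text of \cite{YI} in four places.

(a) The formula for $\hat z_i$ is printed with $-\hat x$. With that sign, Step 3 shows that $\hat z_i$ would track $z_i-2x$.

(b) The equation for $\bar\phi_j$ is printed without the two transposes in \eqref{bar}. They are what makes $\bar y_j=\bar\phi_j^\top z_j$ hold.

(c) As printed, $T_\star$ bounds the lengths of the excitation intervals instead of their endpoints. The two agree for intervals starting at zero. In general the endpoint is needed: if the robot rests throughout $[0,T_\star]$, then $\bar\phi_j$ has rank two and one component of $\bar z_j-z_j$ is never corrected.

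(d) We make explicit that $q_i^e,\Phi_i,\bar y_j,\bar\phi_j$ start from zero. For the first two, this is the choice in the simulations of \cite{YI}, whose analysis discards the transient that other choices produce. Section \ref{sec4} shows that arbitrary initial values cannot be allowed.
\end{itemize}

\section{\rm\textsc{Examples}}
\label{sec4}

\emph{Non-isolated equilibria.} Let $n_\ell=3$, $k_1=k_2=1$, $r_1=[1,0,0]^\top$ and $r_2=[0,1,0]^\top$. Then $M=\mathrm{diag}(1,1,2)$. For the limiting equation $\dot p=-L_\infty p$, every nonzero vector $p$ in the plane of $r_1,r_2$ evolves as $e^{-t}p(0)$, so $\calr(p)$ is constant. The unperturbed filter therefore has a whole circle of undesired equilibria. The hypotheses of \cite[Proposition 1]{WAN} and \cite[Theorem 1]{WEL} fail, whereas Proposition \ref{prop:2} applies unchanged.

\emph{Nonzero filter states.} Drop the index $i$, take $\Phi(0)=0$ and $q^e(0)=q_0\ne0$, and let the robot stop after the excitation interval. Then $Y=\Delta z^v+\mu$ with $\mu:=e^{-\alpha t}\adj\{\Phi\}q_0$. The computation in Proposition \ref{prop:1} now gives
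$$
\dot h=-\Delta^2h+\Delta\mu,\qquad \dot{\tilde z}^v=\gamma\Delta^e(\mu+\ki h-\Delta^e\tilde z^v).
$$
After the stop, $\Pi$ is constant and of rank two. Hence $\Delta=\et$ and $\omega\to\omega_\infty\in(0,1)$. It follows that $h\to Nq_0$, where
$$
N:=\omega_\infty\int_0^\infty\frac{\Delta}{\omega}\,e^{-\alpha\tau}\adj\{\Phi\}\,d\tau\succ0 .
$$
Consequently $\tilde z^v\to Nq_0/(1-\omega_\infty)\neq0$, so the map is biased. Likewise, if $\bar\phi_j(0)=0$ and $\bar y_j(0)\ne0$, then $\bar z_j-z_j$ tends to the nonzero vector $\bar\phi_j(T_\star)^{-\top}\bar y_j(0)$.

\section{\rm\textsc{Conclusion}}
\label{sec5}

Once the attitude error is written as a non-normalized quaternion, the error system of the observer in \cite{YI} is a cascade of linear equations. Under Assumptions \ref{ass:1}--\ref{ass:2}, with exact measurements and filters started from zero, almost global convergence then follows from the single inequality \eqref{key}, which also identifies the exceptional set. Lemma \ref{lem:2} holds for arbitrary continuous vector signals, so it may be useful for other cascades that end in a complementary filter. Persistent noise and gyro bias are not covered by the present analysis.

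\begin{thebibliography}{99}

\bibitem{ANG}
D. Angeli, An almost global notion of input-to-state stability, {\it IEEE Trans. on Automatic Control}, vol. 49, pp. 866--874, 2004.

\bibitem{ANGPRA}
D. Angeli and L. Praly, Stability robustness in the presence of exponentially unstable isolated equilibria, {\it IEEE Trans. on Automatic Control}, vol. 56, pp. 1582--1592, 2011.

\bibitem{ARA}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, {\it IEEE Trans. on Automatic Control}, vol. 62, pp. 3546--3550, 2017.

\bibitem{BER}
S. Berkane and A. Tayebi, On the design of attitude observers on the special orthogonal group $SO(3)$, \texttt{arXiv:1606.06208}, 2016.

\bibitem{BOU}
M. Boughellaba, A. Tayebi, J. R. Forbes and S. Berkane, Nonlinear observer design for visual-inertial odometry, \texttt{arXiv:2601.07156}, 2026.

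\bibitem{HEL}
U. Helmke and J. B. Moore, {\it Optimization and Dynamical Systems}, Springer, London, 1994.

\bibitem{LEV}
N. Levinson, The asymptotic nature of solutions of linear systems of differential equations, {\it Duke Mathematical Journal}, vol. 15, pp. 111--126, 1948.

\bibitem{LOU}
P. Louren\c{c}o, P. Batista, P. Oliveira and C. Silvestre, A globally exponentially stable filter for bearing-only simultaneous localization and mapping with monocular vision, {\it Robotics and Autonomous Systems}, vol. 100, pp. 61--77, 2018.

\bibitem{MAH}
R. Mahony, T. Hamel and J.-M. Pflimlin, Nonlinear complementary filters on the special orthogonal group, {\it IEEE Trans. on Automatic Control}, vol. 53, pp. 1203--1218, 2008.

\bibitem{MAR}
F. L. Markley and J. L. Crassidis, {\it Fundamentals of Spacecraft Attitude Determination and Control}, Springer, New York, 2014.

\bibitem{ORT}
R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy, A parameter estimation approach to state observation of nonlinear systems, {\it Systems \& Control Letters}, vol. 85, pp. 84--94, 2015.

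\bibitem{VAN}
P. van Goor, R. Mahony, T. Hamel and J. Trumpf, Constructive observer design for visual simultaneous localisation and mapping, {\it Automatica}, vol. 132, 109803, 2021.

\bibitem{WAN}
M. Wang and A. Tayebi, Nonlinear attitude estimation using intermittent linear velocity and vector measurements, \texttt{arXiv:2109.10872}, 2021.

\bibitem{WEL}
J. Welde, M. D. Kvalheim and V. Kumar, A compositional approach to certifying the almost global asymptotic stability of cascade systems, \texttt{arXiv:2303.15535}, 2023.

\bibitem{YI}
B. Yi, C. Jin, L. Wang, G. Shi and I. R. Manchester, An almost globally convergent observer for visual SLAM without persistent excitation, {\it 60th IEEE Conf. on Decision and Control}, 2021. (\texttt{arXiv:2104.02966})

\bibitem{YIJ}
B. Yi, C. Jin, L. Wang, G. Shi, V. Ila and I. R. Manchester, PEBO-SLAM: Observer design for visual inertial SLAM with convergence guarantees, {\it IEEE Trans. on Automatic Control}, vol. 70, pp. 1714--1729, 2025. (\texttt{arXiv:2306.12723})

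\end{thebibliography}
\end{document}
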